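# Symmetry-preserving Translation of Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry detection for answer set programming finds the permutations that map a program to itself, so its outcome depends on how constraints were translated into rules. This work asks which symmetries a small translation of a cardinality constraint can keep. We consider translations into normal programs or clauses, with arbitrary auxiliary atoms, that are *faithful* (solutions correspond one-to-one) or *propagating* (propagation rejects every violating assignment).

For every permutation group $G$ on the $n$ atoms of the constraint, we determine up to a polynomial the size needed to preserve $G$, in the worst case over the bound $k$ of the constraint. It is $(n\,w(G))^{\Theta(1)}$, where $w(G)$ is the largest weight of a nonabelian composition factor of $G$. An alternating group of degree $m\ge10$ weighs $4^m$, and any other such factor weighs its order. Thus every solvable group can be kept at polynomial cost, while general linear groups can cost $n^{\Theta(\log n)}$. The same classification holds for symmetric AND/OR/NOT circuits computing threshold functions.

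Furthermore, if all $n\ge10$ atoms must remain interchangeable and $2\le k\le(n+3)/4$, then forbidding each $k$-subset separately is exactly optimal among these translations, measured in nogoods.

# 1 Introduction

Answer set programming (ASP) can exploit symmetry without help from the programmer. Drescher (2010) extracts the symmetries of a ground program from a coloured graph and adds constraints that break them. He extends this flow to constraint programs by translating them into logic programs first, with encodings chosen for their strength under unit-propagation. The flow relies on the translation to leave the symmetries visible.

His account of cardinality constraints shows that this may be expensive. The constraint $\leftarrow k\{a_1,\dots,a_n\}$ forbids $k$ or more true atoms, and he recalls two translations of it. The *binomial translation* forbids each of the $\binom nk$ subsets and keeps the atoms interchangeable. The counter of Simons et al. (2002) needs only $O(nk)$ rules, but scans the atoms in a fixed order. His detection tool handles cardinality constraints natively, an option that disappears once they are compiled to normal rules or clauses.

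We ask whether this conflict between size and symmetry can be avoided. Since the rest of a program seldom leaves all atoms of a constraint interchangeable, we pose the question for an arbitrary group: *how large must a translation be if it has to preserve a given group of permutations?*

**Encodings and Symmetry**

It is well known that transformations can hide symmetries. Anders (2022) studies the effect of SAT preprocessing, and Van Caudenberg et al. (2026) propose to pass symmetry information explicitly through transformations. Our lower bounds identify groups for which no small faithful or propagating encoding can take the place of such information.

Without a symmetry requirement, cardinality constraints have small encodings that enforce domain consistency, such as the totalizer of Bailleux and Boufkhad (2003). For $k=2$ the optimum is $2n+o(n)$ clauses (see Kučera et al., 2019; Krapivin et al., 2026). Bessiere et al. (2009) relate propagation to monotone circuits, but this gives no superpolynomial bound for cardinality constraints.

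**Symmetric Circuits**

The closest results concern circuits whose automorphisms induce a given group (Denenberg et al., 1986; Otto, 1997). For the full symmetric group acting on relational structures, Anderson and Dawar (2017) show that eliminating majority gates causes a superpolynomial blow-up. Other particular actions are treated by Dawar and Wilsenach (2022), He and Rossman (2023) and Pago (2026). We know of no classification of the cost of counting that covers all groups.

From this literature, and from Yannakakis (1991), we borrow the idea that an object with a short orbit has a small support. We extend the resulting back-and-forth argument to programs that guess and recurse, and to linear groups. For the latter we use a theorem of Evra et al. (2024). Our upper bound combines the totalizer with the recursion on orbits and blocks of Luks (1982), and with Clifford theory as used by Babai et al. (1982).

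**Contribution of this Paper**

With $w(G)$ as in the abstract, and $w(G)=1$ for solvable $G$, we prove the following.

1. For all $G$ and $k$, some faithful, domain consistent translation of size $O(n^{24}w(G)^4)$ preserves $G$ (Theorem 4.3).
2. For every $G$ there is a $k$ for which all faithful or propagating translations that preserve $G$ have size at least $(n\,w(G))^\varepsilon$, with $\varepsilon>0$ absolute (Theorem 5.6).
3. Among faithful or propagating translations that preserve all permutations, the binomial translation has minimum size when $n\ge10$ and $2\le k\le(n+3)/4$ (Theorem 5.3).

The first two results depend on the classification of finite simple groups. All three concern programs without disjunction or native aggregates.

**Organisation of this Paper**

Sections 2 and 3 fix the logical and the group theoretic notions. Section 4 constructs the translations and Section 5 proves the lower bounds. Section 6 draws consequences and shows why our assumptions are needed, and Section 7 concludes.

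# 2 Logical Background

## 2.1 Programs and Propagation

A *program* is a finite set of normal rules $a\leftarrow\beta$, choice rules $\{a\}\leftarrow\beta$ and integrity constraints $\leftarrow\beta$. Here the *body* $\beta$ is a set of atoms $b$ and negated atoms $\sim c$. Recursion is allowed.

Following Gebser et al. (2007), the *variables* of a program are its atoms and the bodies of its normal and choice rules. An *assignment* is a consistent set of signed literals $\mathbf Tz$, $\mathbf Fz$ over variables. We write $\overline\sigma$ for the complement of $\sigma$, and put $\beta^s=\{\mathbf Tb\mid b\in\beta\}\cup\{\mathbf Fc\mid{\sim}c\in\beta\}$. The *nogoods* of a program are:

- for each body variable $\beta$, its *defining nogood* $\beta^s\cup\{\mathbf F\beta\}$, and $\{\mathbf T\beta,\overline\sigma\}$ for all $\sigma\in\beta^s$;
- for each atom $a$, its *defining nogood* $\{\mathbf Ta\}\cup\{\mathbf F\beta\mid\beta\text{ is the body of a rule with head }a\}$;
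- for each normal rule $a\leftarrow\beta$, the nogood $\{\mathbf T\beta,\mathbf Fa\}$;
- for each integrity constraint $\leftarrow\beta$, the nogood $\beta^s$.

The *size* of a program is its number of nogoods, which is polynomially related to its length.

Given an assignment, mark the non-false variables in rounds. A body is marked once all its positive atoms were marked in earlier rounds. An atom is marked once the body of one of its rules was marked in an earlier round. The *rank* of a variable is the round in which it is marked, or $\infty$ if it is never marked.

*Propagation* repeats two steps. Unit-propagation adds $\overline\sigma$ if all literals of a nogood other than $\sigma$ hold. Unfounded set propagation falsifies the atoms of rank $\infty$. A *conflict* occurs if all literals of a nogood, or two complementary literals, hold.

**Definition 2.1.** *An assignment $\mathbf A$ is* closed *if*

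- *(C1) each nogood contains a literal whose complement is in $\mathbf A$, or two unassigned literals, and*
- *(C2) each non-false variable has finite rank.*

Condition (C2) holds iff there is a *ranking*. This is a map from variables to $\mathbb N\cup\{\infty\}$, finite exactly on the non-false ones, such that every non-false atom has a rule whose body has a smaller value, and every positive atom of a non-false body has a smaller value than that body. Answer sets correspond one-to-one to total closed assignments (Fages, 1994; Gebser et al., 2007).

**Lemma 2.1.** *Propagation from $\mathbf B$ ends without conflict iff some closed assignment contains $\mathbf B$. It then ends with the least such assignment.*

*Proof.* A conflict-free fixpoint satisfies (C1), and its non-false atoms have finite rank. So do its non-false bodies, since their positive atoms are non-false by unit-propagation.

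Conversely, let $\mathbf B\subseteq\mathbf A$ with $\mathbf A$ closed. A unit step stays inside $\mathbf A$ by (C1). An unfounded set step does so by (C2), because ranks under $\mathbf B$ are at most those under $\mathbf A$. □

## 2.2 Translations

Fix a set $\mathcal I$ of $n\ge2$ *input atoms* and a bound $1\le k\le n$. For $I\subseteq\mathcal I$, let $\mathbf A[I]$ make the inputs in $I$ true and the other inputs false.

**Definition 2.2.** *A* translation *of $\leftarrow k\,\mathcal I$ is a program in which each input $a$ heads only the rule $\{a\}\leftarrow$, and whose answer sets intersect $\mathcal I$ in exactly the sets with fewer than $k$ elements. It is*

- faithful *if distinct answer sets have distinct intersections with $\mathcal I$;*
- propagating *if propagation from $\mathbf A[I]$ gives a conflict whenever $|I|\ge k$;*
- domain consistent *if unit-propagation from any partial assignment to the inputs gives a conflict when at least $k$ are true, and falsifies the others when exactly $k-1$ are true.*

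Faithfulness is what enumeration and counting require. Being propagating is much weaker than being domain consistent. Clausal encodings are a special case, with a choice rule for each variable and an integrity constraint for each clause.

**Definition 2.3.** *A* symmetry *of a program is a permutation of its atoms that maps its set of rules to itself. A translation* preserves *$G\le\mathrm{Sym}(\mathcal I)$ if every element of $G$ is the restriction of a symmetry.*

The extension to auxiliary atoms need not be unique.

**Example 2.1.** *The binomial translation is faithful and domain consistent, and preserves $\mathrm{Sym}(\mathcal I)$. Its size is $\binom nk+n+1$, where $n+1$ nogoods come from the choice rules.*

# 3 Group Theoretic Background

Groups are finite and act on the left. A *section* of $G$ is a quotient of a subgroup, and $G_a$ is the stabiliser of $a$. For a nonabelian simple group $T$, let $\mu(T)$ be the least index of a proper subgroup.

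**Definition 3.1.** *The* weight *of $T$ is $w(T)=\min\{|T|,4^{\mu(T)}\}$. For any group $G$, let $w(G)$ be the largest weight of a nonabelian composition factor, or $1$ if there is none.*

**Lemma 3.1.** *If a nonabelian simple group $T$ is a section of $G\le\mathrm{Sym}(\mathcal I)$, there are $H\le G$, an epimorphism $\theta:H\to T$ and $a\in\mathcal I$ such that $\theta(H_a)$ is a proper subgroup of index at most $n$. Moreover, $w(K)\le w(G)$ for every section $K$ of $G$.*

*Proof.* Choose $H$ minimal among the subgroups that map onto $T$, and a point $a$ that it moves. By minimality $\theta(H_a)\ne T$. In particular $\mu(T)\le n$.

A nonabelian composition factor $T$ of $K$ is a section of some composition factor $T'$ of $G$. Then $|T|\le|T'|$. Also $\mu(T)\le\mu(T')$, by the first part applied to $T'$ acting on $\mu(T')$ points. □

We use the following published facts.

**(G1)** A primitive group of degree $m$ not containing $\mathrm{Alt}(m)$ has order below $4^m$ (Praeger and Saxl, 1980). Hence $w(T)=|T|$ unless $T=\mathrm{Alt}(m)$ with $m\ge10$. In that case $w(T)=4^m$ and $\mathrm{Aut}(T)=\mathrm{Sym}(m)$.

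**(G2)** A minimal normal subgroup of a primitive group of degree $n$ is transitive. It is either elementary abelian and regular, or a power $T^r$ of a nonabelian simple group with $2^r\le n$ (O'Nan–Scott; Dixon and Mortimer, 1996, Chapter 4).

**(G3)** A nonabelian simple group $T$ has two generators, so $|\mathrm{Aut}(T)|\le|T|^2$ (Aschbacher and Guralnick, 1984). For an absolute constant $c_0$, it is alternating, or satisfies $|T|\le\mu(T)^{c_0}$, or is classical with a natural module $\mathbb F_q^d$ where $d\ge24$ (Kleidman and Liebeck, 1990). In the last case, a maximal totally singular subspace (the whole module for linear groups) has dimension $m\ge d/2-1\ge11$. Its stabiliser yields a section $\mathrm{PSL}_m(q)$, and $|T|\le q^{d^2}\le q^{9m^2}$.

**(G4)** Let $m\ge10$ and $1\le f<m/4$. If $L\le\mathrm{Alt}(m)$ has index below $\binom m{f+1}$, then $L$ leaves invariant a set $F$ with $|F|\le f$ and contains the pointwise stabiliser of $F$. This is Theorem 5.2A of Dixon and Mortimer (1996), whose only exception for $m\ge10$ has index $\frac12\binom m{m/2}\ge\binom m{f+1}$.

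**(G5)** There is an absolute constant $c_1$ with the following property. Every subgroup of index $s$ in $\mathrm{SL}(V)$, $V=\mathbb F_q^m$, contains a subgroup $1_S\times\mathrm{SL}(B)$ with $V=S\oplus B$ whose index in $\mathrm{SL}(V)$ is at most $s^{c_1}$ (Evra et al., 2024, Theorem 1.2, applied to a subgroup).

# 4 Symmetry-preserving Translations

A totalizer counts along a binary tree. We make it symmetric by adding all images of the tree and sharing equal nodes. The task is to find a tree whose nodes have few images.

**Definition 4.1.** *A* hierarchy *is a rooted binary tree whose leaves are the inputs, each node being identified with the set of leaves below it. Let $\kappa(G)$ be the least number such that, in some hierarchy, every node has at most $\kappa(G)$ images under $G$.*

**Example 4.1.** *For cyclic shifts, take intervals as nodes. Each has at most $n$ images.*

The hardest case is that of affine groups, where the nodes are built from cosets of subspaces. For $H\le\mathrm{GL}(V)$, let $\phi(H,V)$ be the least number such that, in some complete flag of $V$, every subspace has at most that many images under $H$.

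**Lemma 4.1.** *If $V=\mathbb F_p^d$ with $p$ prime and $H\le\mathrm{GL}(V)$, then $\phi(H,V)\le|V|^9w(H)^2$.*

*Proof.* Put $v=|V|$. We use induction on $d$ and then on $|H|$. By Lemma 3.1, $w$ does not grow when we pass to sections.

Clearly $\phi(H,V)\le|H|$, and $\phi(H,V)\le[H:K]\,\phi(K,V)$ for $K\le H$. Refining a composition series shows that $\phi(H,V)$ is at most the largest value of $\phi$ on a composition factor of $V$. So we may assume that $H$ is irreducible. We are also done if $H$ has a *halving subgroup*, that is, one of index at most $v^4$ under which all composition factors have dimension at most $d/2$.

Suppose that $H$ permutes the summands of $V=V_1\oplus\dots\oplus V_r$, with $r\ge2$. Take an optimal flag of $V_1$ for its stabiliser, carry it to each $V_i$ by an element of $H$, and concatenate. A member $V_1+\dots+V_{i-1}+U$ with $U\le V_i$ has at most $2^r\,r\,|V_1|^9w(H)^2\le v^{2+9/2}w(H)^2$ images.

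We may thus assume that $H$ is primitive. By Clifford's theorem every normal subgroup is then *homogeneous*: under it, $V$ is a sum of isomorphic irreducible modules.

*Claim. If $M\le H$ is nonabelian, homogeneous and reducible, and $[H:N_H(M)]\le v$, then $H$ has a halving subgroup.*

The algebra spanned by $M$ and its centraliser in $\mathrm{End}(V)$ are full matrix algebras of degrees $a,b\ge2$ over a field $\mathbb F_q$, with $v=q^{ab}$. The smaller one has at most $v$ elements, hence at most $v^2$ automorphisms by the Skolem–Noether theorem. The group $N_H(M)$ acts on it by conjugation, with a kernel of index at most $v^3$ in $H$. This kernel preserves the images of the diagonal idempotents, which split $V$ into at least two subspaces of equal dimension. This proves the claim.

Let $A$ be a maximal abelian normal subgroup of $H$. Being homogeneous, it spans a field $E$ with $|E|\le v$. So $A$ is cyclic and $C=C_H(A)$ has index at most $v$. If $C=A$, then $|H|\le v^2$.

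Otherwise choose $M\trianglelefteq H$ minimal with $A<M\le C$. The centre of $M$ is $A$ by maximality, so $M$ is nonabelian. By the claim we may assume that $M$ is irreducible. By Schur's lemma and Wedderburn's theorem, $C_H(M)$ is then abelian of order at most $v$. We distinguish three cases for the chief factor $M/A$.

*Case 1: $M/A$ is abelian.* Let $e=\dim_EV$. Each $x\in M$ is a common eigenvector for the conjugation action of $M$ on $\mathrm{End}_E(V)$, with character $y\mapsto yxy^{-1}x^{-1}$. Different cosets of $A$ give different characters, so $|M/A|\le e^2$. Thus $M$ is generated by $A$ and at most $2\log_2e$ further elements. Their images determine an element of $C$ modulo $C_H(M)$, whence

$$[C:C_H(M)]\le(|E|\,e^2)^{2\log_2e}\le|E|^{2e}\,2^{5e}\le v^7.$$

It follows that $|H|\le v^9$.

*Case 2: $M/A=T^r$ with $T$ nonabelian simple and $r\ge2$.* Let $M_1,\dots,M_r$ be the preimages of the factors. They commute pairwise, because commutation with an element of $M_i$ defines a homomorphism $M_j/A\to A$ for $j\ne i$, which must be trivial. So the homogeneous components of $M_1$ are $M$-invariant, and $M_1$ is homogeneous. It is reducible because it commutes with the nonabelian group $M_2$. Its normaliser has index at most $r$, and $60^r\le|H|\le v^d$ gives $r\le v$. The claim applies.

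*Case 3: $M/A=T$ is nonabelian simple.* Let $D$ be the kernel of the action of $H$ on $M/A$, so that $T\le H/D\le\mathrm{Aut}(T)$. The commutation argument of Case 2 gives $D\cap C\le C_H(M)$. Hence $D$ is solvable and $|D|\le v^2$. If $w(T)=|T|$, then $|H|\le v^2w(H)^2$ by (G3).

Otherwise $H/D$ is $\mathrm{Alt}(m)$ or $\mathrm{Sym}(m)$ with $m\ge10$, and $w(H)=4^m$. Let $K$ be the preimage of the stabiliser of a set of $\lfloor m/2\rfloor$ points. It is proper, has index at most $2^m$, and satisfies $w(K)\le4^{\lceil m/2\rceil}$. Induction gives

$$\phi(H,V)\le2^m\,v^9\,16^{\lceil m/2\rceil}\le v^9\,16^m. \qquad\square$$

**Theorem 4.2.** *Every permutation group $G$ of degree $n$ satisfies $\kappa(G)\le n^{11}w(G)^2$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. If $G$ is intransitive, join hierarchies for its orbits. The new nodes are fixed by $G$.

If $G$ is transitive with $r$ blocks, $1<r<n$, take an optimal hierarchy for the action on the blocks. Below it, place the translates of an optimal hierarchy for the action of a block stabiliser on its block. Nodes have at most $r^{11}w(G)^2$ or $r(n/r)^{11}w(G)^2$ images, respectively.

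Now let $G$ be primitive with a minimal normal subgroup $N$. Given a chain of subgroups from $1$ to $N$, any two orbits of its members are nested or disjoint. Take a hierarchy that has all these orbits among its nodes. Every inner node is then a union of $K$-orbits inside one $K'$-orbit, for consecutive members $K<K'$ of the chain. We choose the chain according to (G2).

If $N$ is abelian, then $G$ is an affine group on $N=\mathbb F_p^d$. Use the flag from Lemma 4.1 for its linear part. An inner node has the form $x+K+Zy$ with vectors $x,y$ and $Z\subseteq\mathbb F_p$. Its image is determined by those of $x$, $y$ and $K$, which leaves at most $n^2\cdot n^9w(G)^2$ possibilities.

If $N=T_1\times\dots\times T_r\cong T^r$ and $w(T)=|T|$, use the subgroups $T_1\cdots T_i$. An inner node has the form $T_1\cdots T_{i-1}Za$ with $Z\subseteq T_i$ and a point $a$. Its image under $g$ is determined by the set of conjugates of $T_1,\dots,T_{i-1}$, the isomorphism $T_i\to gT_ig^{-1}$, and $ga$. This leaves at most $2^r\cdot r|T|^2\cdot n\le n^3w(G)^2$ possibilities.

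Otherwise $T=\mathrm{Alt}(m)$ with $m\ge10$. Use the finer chain of subgroups $T_1\cdots T_{i-1}\mathrm{Alt}(j)$, where $\mathrm{Alt}(j)\le T_i$ and $2\le j\le m$. A consecutive pair $K<K'$ has at most $2^rr\,m2^m$ conjugates. A $K'$-orbit consists of at most $[K':K]\le m$ orbits of $K$. So a node has at most $2^rr\,m2^m\cdot n\cdot2^m\le n^3w(G)^2$ images. □

**Theorem 4.3.** *For every $G\le\mathrm{Sym}(\mathcal I)$ and every $k$, the constraint $\leftarrow k\,\mathcal I$ has a faithful, domain consistent translation of size $O(n^{24}w(G)^4)$ that preserves $G$.*

*Proof.* Take an optimal hierarchy. For each inner node $J$ with children $J',J''$, each $g\in G$, and all $0\le i\le|J'|$ and $0\le j\le|J''|$ with $i+j\ge1$, include the rule

$$t(gJ,i+j)\leftarrow t(gJ',i),\ t(gJ'',j).$$

Here $t(\{a\},1)$ stands for $a$, and atoms $t(\cdot,0)$ are omitted. Add the choice rules for the inputs and $\leftarrow t(\mathcal I,k)$.

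Each $g$ extends to a symmetry by $t(J,i)\mapsto t(gJ,i)$. The hierarchy itself gives $O(n^2)$ rules, each with at most $\kappa(G)^2$ images. The size bound follows from Theorem 4.2.

The rules are positive and acyclic. They derive $t(J,i)$ exactly when $J$ contains at least $i$ true inputs, so we have a faithful translation.

Under a partial assignment to the inputs, let $c(J)$ count the true inputs in $J$. Unit-propagation derives $t(J,i)$ for $1\le i\le c(J)$, which gives a conflict if $c(\mathcal I)\ge k$. If $c(\mathcal I)=k-1$, then $t(\mathcal I,c(\mathcal I)+1)$ is false. Follow the path from the root to an unassigned input $a$. If $t(J,c(J)+1)$ is false and $a\in J'$, the rule with body $t(J',c(J')+1),\,t(J'',c(J''))$ falsifies $t(J',c(J')+1)$. At the leaf this falsifies $a$. □

# 5 Limits of Symmetry Preservation

## 5.1 Transferring Closed Assignments

Both faithfulness and propagation single out one closed assignment for each permitted input. In a small symmetric program, each variable depends only on a small part of that input. We patch these parts together into a closed assignment for a forbidden input.

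**Definition 5.1.** *Let a group $T$ act on disjoint nonempty sets $X$ and $Y$. A* frame system *is a set of* frames*, permuted by $T$, in which each frame $F$ has a subgroup $T_F\le T$ and an equivalence relation $\equiv_F$ on $X\cup Y$. We require $T_{tF}=tT_Ft^{-1}$, that $tU\equiv_{tF}tW$ iff $U\equiv_FW$, and the following.*

- *(F1) Elements of $Y$ that are equivalent under $F$ lie in one orbit of $T_F$.*
- *(F2) For every $W\in Y$ and every $F$, some $U\in X$ satisfies $U\equiv_FW$. If $U,U'\in X$ with $U\equiv_FW\equiv_{F'}U'$, then $U$ and $U'$ lie in one orbit of $\langle T_F,T_{F'}\rangle$.*
- *(F3) For every $U\in X$ and any three frames, some $W\in Y$ is equivalent to $U$ under all three.*

*A frame $F$* supports *a subgroup $L$ if $T_F\le L$.*

Let $H\le\mathrm{Sym}(\mathcal I)$ and let $\theta:H\to T$ be an epimorphism. A map $I:X\cup Y\to2^{\mathcal I}$ is *local* if it satisfies two conditions. First, $I(\theta(h)U)=hI(U)$ for all $h\in H$. Second, every input $a$ that lies in some $I(U)$ has a frame $F$ supporting $\theta(H_a)$ such that the truth of $a\in I(U)$ depends only on the $\equiv_F$-class of $U$.

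**Theorem 5.1.** *Suppose that every subgroup of $T$ of index below $s$ is supported by a frame. Let $I$ be local, with $|I(U)|<k\le|I(W)|$ for all $U\in X$ and $W\in Y$. Let $P$ be a faithful or propagating translation of $\leftarrow k\,\mathcal I$ that preserves $H$. Then some nogood of $P$ has at least $s$ images under the symmetries that restrict to elements of $H$.*

*Proof.* These symmetries form a group $\tilde H$ that maps onto $T$ and acts on $X$, $Y$ and the frames through $T$. Suppose that all its orbits on nogoods are shorter than $s$. Then so are its orbits on variables, since atoms and bodies are determined by their defining nogoods.

For a variable or nogood $c$, let $L_c$ be the image in $T$ of its stabiliser. It has index below $s$, so some frame $F$ supports it, and we say that $F$ supports $c$. Every element of $T_F$ is then induced by a symmetry that fixes $c$.

For $U\in X$ we choose a closed assignment $\mathbf A_U\supseteq\mathbf A[I(U)]$. If $P$ is faithful, take the unique total one. Otherwise take the least one, which exists by Lemma 2.1. Let the *label* $\lambda_U(z)$ of a variable $z$ consist of its value in $\mathbf A_U$ (true, false or unassigned) and its rank. Since the choice is canonical,

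$$\lambda_{\pi U}(\pi z)=\lambda_U(z)\qquad\text{for all }\pi\in\tilde H.\tag{5.1}$$

In particular, $U\mapsto\lambda_U(z)$ is constant on the orbits of $L_z$.

For $W\in Y$ put $\lambda_W(z)=\lambda_U(z)$, where $U\in X$ and $U\equiv_FW$ for a frame $F$ supporting $z$. By (F2), such a $U$ exists and the label depends on neither $U$ nor $F$. Hence (5.1) also holds on $Y$. Fix $W\in Y$, and let $\mathbf A_W$ be the assignment given by its labels.

*Claim. For each variable or nogood $c$ there is $U\in X$ with the following property. For any variables $z_1,z_2$, some $\pi\in\tilde H$ fixes $c$ and satisfies $\lambda_W(\pi z_i)=\lambda_U(z_i)$ for $i=1,2$.*

Let $F$ support $c$ and take $U\equiv_FW$. Given $z_1,z_2$, apply (F3) to $F$ and to frames supporting $z_1$ and $z_2$. This yields $W'\in Y$ with $W'\equiv_FW$ and $\lambda_{W'}(z_i)=\lambda_U(z_i)$. By (F1), $W=\pi W'$ for some $\pi$ that fixes $c$. Now (5.1) proves the claim.

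We check that $\mathbf A_W$ is closed. For (C1), let $c$ be a nogood. One or two of its literals witness (C1) under $\mathbf A_U$, and by the claim their images under $\pi$ witness it under $\mathbf A_W$.

For (C2), we show that the ranks in the labels $\lambda_W$ form a ranking. They are finite exactly on the non-false variables. For a non-false atom $a$, apply the claim with $c=z_1=a$. Then $a$ has the same label under $U$, so it has a rule whose body $z_2$ has smaller rank there. The body $\pi z_2$ serves for $a$ under $W$.

For a positive atom $b$ of a non-false body $\beta$, apply the claim to $c=\{\mathbf T\beta,\mathbf Fb\}$, $z_1=\beta$ and $z_2=b$. Here $\pi$ fixes both variables, so the required inequality is inherited from $U$.

Locality gives $\mathbf A_W\supseteq\mathbf A[I(W)]$. If $P$ is faithful, then $\mathbf A_W$ is total and yields an answer set with at least $k$ true inputs, a contradiction. Otherwise Lemma 2.1 shows that propagation from $\mathbf A[I(W)]$ gives no conflict, so $P$ is not propagating. □

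## 5.2 Alternating Groups

Let $T=\mathrm{Alt}(m)$ with $m\ge10$, and let $1\le f\le j$ with $j+3f<m$. Let $X$ and $Y$ consist of the subsets of sizes $j$ and $j+1$. The frames are the subsets $F$ with $|F|\le f$, and $T_F$ is the pointwise stabiliser of $F$. Put $U\equiv_FW$ iff $U\cap F=W\cap F$.

**Lemma 5.2.** *This is a frame system. Every subgroup of index below $\binom m{f+1}$ is supported by a frame that it leaves invariant.*

*Proof.* An alternating group on at least three points is transitive on the subsets of each size, which gives (F1). For (F2), delete from $W$ a point outside $F$. If $U\equiv_FW\equiv_{F'}U'$, then $U$ and $U'$ agree on $F\cap F'$. Also $\langle T_F,T_{F'}\rangle=T_{F\cap F'}$, because the complements of $F$ and $F'$ overlap. For (F3), add to $U$ a point outside $U$ and the three frames. The last statement is (G4). □

**Theorem 5.3.** *Let $n\ge10$, $2\le k\le n-3$ and $r=\min\{k,\lfloor(n-k)/3\rfloor+1\}$. Every faithful or propagating translation of $\leftarrow k\,\mathcal I$ that preserves $\mathrm{Alt}(\mathcal I)$ has size at least $\binom nr+n+1$. In particular, the binomial translation has minimum size among them if $k\le(n+3)/4$.*

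*Proof.* Apply Lemma 5.2 with $H=T=\mathrm{Alt}(\mathcal I)$, $j=k-1$ and $f=r-1$. The map $I(U)=U$ is local, with frame $\{a\}$ for the input $a$. Theorem 5.1 gives an orbit of at least $\binom nr>n$ nogoods. The $n+1$ nogoods that come from the choice rules for the inputs lie in shorter orbits. Finally, $r=k$ if $k\le(n+3)/4$. □

## 5.3 Linear Groups

Let $V=\mathbb F_q^m$ with $m\ge11$, and put $T=\mathrm{PSL}(V)$ and $f=\lfloor(m-1)/10\rfloor$. Let $X$ and $Y$ consist of the subspaces of dimensions $4f$ and $4f+1$. A frame is a pair $F=(S,B)$ with $V=S\oplus B$ and $\dim S\le f$, and $T_F$ is the image of $1_S\times\mathrm{SL}(B)$. Put

$$U\equiv_FW\quad\text{iff}\quad U\cap S=W\cap S\ \text{ and }\ U+B=W+B.$$

**Lemma 5.4.** *This is a frame system. Every subgroup of index below $q^{m(m-1)/(10c_1)}$ is supported by a frame.*

*Proof.* Let $U\equiv_FU'$ have the same dimension, at least $4f$. They have the same projection to $S$ along $B$. Choose a basis $x_1,\dots,x_t$ of this projection modulo $U\cap S$, and $y_i\in B$ with $x_i+y_i\in U$. Then

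$$U=(U\cap S)\oplus\langle x_1+y_1,\dots,x_t+y_t\rangle\oplus(U\cap B).$$

The $y_i$ are independent modulo $U\cap B$, since a dependence would put a nontrivial combination of the $x_i$ into $U\cap S$. Choose $y_i'$ likewise for $U'$. Some element of $\mathrm{GL}(B)$ maps each $y_i$ to $y_i'$ and $U\cap B$ to $U'\cap B$. As $U\cap B\ne0$, we can adjust its determinant to $1$. This proves (F1) and its analogue for $X$.

For (F2), take $W\in Y$ and frames $(S_1,B_1)$, $(S_2,B_2)$. We have $\dim(W\cap B_1\cap B_2)>2f\ge\dim(S_1+S_2)$. So some hyperplane $U_0$ of $W$ contains $W\cap(S_1+S_2)$ but not $W\cap B_1\cap B_2$. It is equivalent to $W$ under both frames. Any $U,U'$ as in (F2) can be moved to $U_0$ by the respective groups.

For (F3), the space $B_1\cap B_2\cap B_3$ has dimension above $7f$, so it contains a vector $y\notin U+S_1+S_2+S_3$. Take $W=U+\langle y\rangle$.

For the last statement, apply (G5) to the preimage of the subgroup in $\mathrm{SL}(V)$. If $\dim S>f$, then $1_S\times\mathrm{SL}(B)$ fixes $f+1$ independent vectors. Its index is then at least $q^{(f+1)(m-1)}\ge q^{m(m-1)/10}$, contrary to (G5). □

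**Lemma 5.5.** *A proper subgroup of $T$ supported by $(S,B)$ leaves invariant a nonzero subspace of $S$ or a proper subspace containing $B$.*

*Proof.* Let $L$ be its preimage in $\mathrm{SL}(V)$. For $x\in V$ and $\xi\in V^*$ with $\xi(x)=0$, write $\tau(x,\xi)$ for the map $z\mapsto z+\xi(z)x$.

Call $x$ *rich* if $\tau(x,\eta)\in L$ for all $\eta$ in a subspace $R\le x^\perp$ of codimension at most $f+2$ in $V^*$. Dually, call $\xi$ *rich* if $\tau(y,\xi)\in L$ for all $y$ in a subspace $Q\le\ker\xi$ of codimension at most $f+2$ in $V$. All elements of $B$ and of $S^\perp$ are rich.

If $x$ and $\xi$ are rich and $\xi(x)=0$, then $\tau(x,\xi)\in L$. Indeed, $m>2f+4$ gives $\eta\in R$ and $y\in Q$ with $\eta(y)=1$, and $\tau(x,\xi)$ is the commutator of $\tau(x,\eta)$ and $\tau(y,\xi)$.

Now let $x,x'$ be rich and $c\in\mathbb F_q$. For every $\eta\in S^\perp$ that vanishes on $x$ and $x'$, we obtain $\tau(cx+x',\eta)=\tau(x,c\eta)\tau(x',\eta)\in L$. So $cx+x'$ is rich. The rich vectors therefore form an $L$-invariant subspace $B_0\ge B$. Dually, the rich forms make up an $L$-invariant subspace $R_0\ge S^\perp$.

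If $B_0=V$ and $R_0=V^*$, then $L$ contains all transvections and equals $\mathrm{SL}(V)$. Hence $B_0$ is proper or $R_0^\perp\le S$ is nonzero. □

## 5.4 Arbitrary Groups

**Theorem 5.6.** *There is an absolute constant $\varepsilon>0$ with the following property. For every $G\le\mathrm{Sym}(\mathcal I)$ there is a $k$ such that every faithful or propagating translation of $\leftarrow k\,\mathcal I$ that preserves $G$ has size at least $(n\,w(G))^\varepsilon$.*

*Proof.* Every translation has size above $n$. So it suffices to prove a lower bound $w(G)^\delta$ with $\delta>0$ absolute, and we may assume $w(G)>1$.

Consider a composition factor of largest weight. By Lemma 3.1 its minimal degree $\mu$ is at most $n$. By (G3), either $w(G)\le n^{O(1)}$ and we are done, or $G$ has a section $T$ of one of two kinds.

- $T=\mathrm{Alt}(m)$ with $m\ge10$ and $w(G)=4^m$. Use Lemma 5.2 with $j=f=\lfloor(m-1)/4\rfloor$, and put $s=\binom m{f+1}\ge w(G)^{1/8}$.
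- $T=\mathrm{PSL}_m(q)$ with $m\ge11$ and $w(G)\le q^{9m^2}$. Use Lemma 5.4, and put $s=q^{m(m-1)/(10c_1)}\ge w(G)^{1/(100c_1)}$.

We show that size $s$ is needed, which is clear if $n\ge s$. Otherwise take $H$, $\theta$ and $a$ from Lemma 3.1. The proper subgroup $L=\theta(H_a)$ has index below $s$, so a frame $F$ supports it.

In the alternating case we choose $F$ to be $L$-invariant. It is nonempty because $L$ is proper. In the linear case, with $F=(S,B)$, Lemma 5.5 gives an $L$-invariant subspace $0\ne S_0\le S$ or $B\le B_0\ne V$. In these three situations, respectively, let $I(U)$ consist of the inputs $ha$, $h\in H$, for which

$$\theta(h)F\subseteq U,\qquad\quad\theta(h)S_0\le U,\qquad\quad U\not\le\theta(h)B_0.$$

Invariance under $L$ makes each condition depend only on $ha$, not on $h$. Each condition also depends only on the class of $U$ under the frame $\theta(h)F$. Hence $I$ is local.

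As $T$ is transitive on $X$ and on $Y$, the number $|I(\cdot)|$ is constant on each. Take $U\in X$ and $W\in Y$ with $U\subset W$. Then $I(U)\subseteq I(W)$, and the inclusion is strict. Indeed, some translate of $F$ or $S_0$ lies in $W$ but not in $U$, and some translate of $B_0$ contains $U$ but not $W$.

Put $k=|I(W)|$, which does not depend on any translation. Theorem 5.1 gives the bound $s$. □

# 6 Consequences

**Example 6.1.** *Theorems 4.3 and 5.6 give the following worst-case sizes for faithful or propagating translations.*

| Group to be preserved | Size |
|---|---|
| solvable, or with nonabelian composition factors of order $n^{O(1)}$ | $n^{\Theta(1)}$ |
| $\mathrm{GL}_m(2)$ on the nonzero vectors of $\mathbb F_2^m$ | $n^{\Theta(\log n)}$ |
| vertex permutations on the edges of a complete graph | $2^{\Theta(\sqrt n)}$ |
| all permutations of the inputs | $2^{\Theta(n)}$ |

The upper bound extends from single constraints to whole programs.

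**Corollary 6.1.** *Let $P$ be a program with cardinality constraints over default literals, and let $G$ be its symmetry group. These constraints can be replaced by normal rules and integrity constraints, of total size polynomial in $w(G)$ and the length of $P$, so that answer sets correspond one-to-one and every symmetry extends.*

*Proof.* Choose one constraint from each orbit. Apply the construction of Theorem 4.3 to the group that its stabiliser induces on its literals, with fresh auxiliary atoms and without choice rules. This group is a section of $G$. Carry the rules to the other constraints of the orbit by elements of $G$. The result does not depend on these elements, since the rules are invariant under the stabiliser. □

A Boolean circuit is *$G$-symmetric* if every element of $G$ extends to an automorphism that fixes the output. Its size is its number of gates, including the inputs.

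**Corollary 6.2.** *For every $G\le\mathrm{Sym}(\mathcal I)$, the hardest threshold function has $G$-symmetric circuit complexity $(n\,w(G))^{\Theta(1)}$ over NOT and unbounded AND and OR gates. Monotone circuits attain the upper bound.*

*Proof.* In Theorem 4.3, read bodies as AND gates and auxiliary atoms as OR gates. Conversely, introduce an atom for each gate of a circuit, with one rule per AND or NOT gate and one rule per wire into an OR gate, and forbid the output. This is a faithful translation of at most quadratic size that preserves $G$. □

**Corollary 6.3.** *If for every $k$ some faithful or propagating translation of size at most $s$ preserves $G$, then $|G|\le(O(\log s))^n$. Conversely, polynomial size suffices for some group of order $(\Omega(\log n))^n$.*

*Proof.* By Theorem 5.6, no alternating composition factor has degree above some $d=O(\log s)$, where we take $d\ge4$. Such a group has order at most $d!^{(n-1)/(d-1)}\le d^n$ (Maróti, 2002, Corollary 1.5). For the converse, apply Theorem 4.3 to $\mathrm{Sym}(d)^{\lfloor n/d\rfloor}$ with $d=\lfloor\log_2n\rfloor$. □

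Two examples show that the lower bounds fail without our assumptions. Both preserve $\mathrm{Sym}(\mathcal I)$.

**Example 6.2.** *If a translation need be neither faithful nor propagating, it can guess a slot for each true input (cf. Jabbour et al., 2014). For distinct inputs $a,b$ and $1\le i<k$, add to the choice rules for the inputs*

$$\{p_{a,i}\}\leftarrow\qquad\quad\leftarrow a,{\sim}p_{a,1},\dots,{\sim}p_{a,k-1}\qquad\quad\leftarrow p_{a,i},p_{b,i}.$$

*The size is $O(n^2k)$.*

**Example 6.3.** *With disjunction, saturation (Eiter and Gottlob, 1995) gives a faithful encoding with $O(nk^2)$ rules. For inputs $a$ and distinct $i,i'\in\{1,\dots,k\}$, add to the choice rules for the inputs*

$$p_{a_1,i};\dots;p_{a_n,i}\leftarrow\qquad u\leftarrow p_{a,i},{\sim}a\qquad u\leftarrow p_{a,i},p_{a,i'}\qquad p_{a,i}\leftarrow u\qquad\leftarrow{\sim}u.$$

*An answer set must contain all auxiliary atoms. Such a set is a minimal model of its reduct iff there is no choice of $k$ distinct true inputs.*

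# 7 Conclusions

For faithful or propagating translations into normal programs, the worst-case cost of keeping a group of symmetries is determined, up to a polynomial, by $n$ and the nonabelian composition factors of the group. A solvable group never forces a superpolynomial translation, however large it is. For fully interchangeable atoms, auxiliary atoms save nothing in the range of Theorem 5.3. Where $w(G)$ is large, a tool that needs small translations of this kind has to detect symmetries before it translates, or keep cardinality constraints native.

**Future Work**

Theorem 5.6 chooses $k$ according to the group. The cost for a prescribed pair $(G,k)$ remains open, as does the exact optimum for interchangeable atoms when $k>(n+3)/4$. We have not optimised the exponents in Theorem 4.3, given an algorithm for finding the hierarchy, or run experiments. An efficient construction from the generators returned by a symmetry detection tool would be the next step towards practical use.
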